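# Optimal order √3 of a parametric family of iterative methods at 2-regular singular solutions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Maroju, Magreñán, Sarría and Kumar studied the local convergence of two three-step families with a real parameter θ, assuming that the derivative is invertible at the solution. We determine how fast the second family can be when this assumption is dropped. At a fold with a one-dimensional kernel, a definite quadratic term and a nonzero cubic term, the unmodified method with θ = 13/8 converges with R-order at least √3 from a cone of starting points. For a kernel of any dimension that contains a 2-regular direction, an explicit variable parameter gives R-order √3 from a cone around that direction. The main result is a matching lower bound. We construct a cubic polynomial operator on a Hilbert space, with a 2-regular singular solution, for which no starting point and no sequence of real parameters gives R-order greater than √3. On the same operator the first family is at best linear, whatever its parameters.

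**Keywords** Local convergence · Banach spaces · Singular solution · R-order · Lower bound · Hammerstein equation

**Mathematics Subject Classification** 65J15 · 65H10 · 47J25

## 1 Introduction

Many models in the applied sciences lead to an equation

$$F(x)=0, \tag{1}$$

where $F:D\subseteq X\to Y$ is Fréchet differentiable, $X$ and $Y$ are real Banach spaces and $D$ is open. A local convergence analysis describes an iterative method near a solution β, and usually assumes that $F'(\beta)$ is invertible. This assumption fails at turning points and bifurcation points.

Maroju et al. [1] analysed the two families

$$\begin{cases}y_n=x_n-\theta F'(x_n)^{-1}F(x_n),\\ z_n=x_n-\theta^{-2}F'(x_n)^{-1}\big((\theta^2+\theta-1)F(x_n)+F(y_n)\big),\\ x_{n+1}=z_n-F'(x_n)^{-1}F(z_n),\end{cases}\tag{2}$$

and, with the same $y_n$ and $z_n$,

$$x_{n+1}=z_n-F'(y_n)^{-1}F(z_n).\tag{3}$$

The first two substeps are due to Ezquerro and Hernández [2]. In [1], $F'(\beta)$ is invertible, $\theta\in(2-\sqrt2,2)$, and $\theta=1$ gives the largest computed ball in every example. We ask how much of the fast convergence survives without invertibility, and which parameter should then be used.

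At singular solutions, Newton's method typically converges with ratio 1/2 from cones or starlike domains [3–6]. Superlinear schemes have been designed for such problems. They use overrelaxation [7], overrelaxation perturbed by a power of the step length [8, 9], tensor models [10] or path following [11]. Anderson acceleration is studied in [12]. The perturbation used in Sect. 3 is the idea of Kelley and Suresh [8] and Kelley [9]. We do not claim that (3) is cheaper than these schemes. What is new, to our knowledge, is the exact order, its attainment at folds by a constant parameter, and a lower bound valid for all starting points and all parameter sequences.

We say that $x_n\to\beta$ has R-order at least $q$ if $\|x_n-\beta\|\le\exp(-cq^n)$ for some $c>0$ and all large $n$. It has R-order at most $q$ if $\|x_n-\beta\|\ge\exp(-Cq^n)$ for some $C$ and all large $n$. Our results for (3) are the following.

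- At a fold satisfying (A3) below, $\theta=13/8$ gives R-order at least $\sqrt3$ from a cone (Theorem 1). This order is exact for a system in $\mathbb R^2$ (Example 2).
- Under the 2-regularity assumptions (A1)–(A2), a variable parameter gives R-order exactly $\sqrt3$ from a cone (Theorem 2).
- For one operator satisfying (A1)–(A2), with an infinite-dimensional kernel, every sequence generated by (3) that converges to β has R-order at most $\sqrt3$ (Theorem 3). This holds even if the parameters are chosen with full knowledge of $F$ and β.

Sections 2 and 3 treat constant and variable parameters. Section 4 contains the lower bound, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Local convergence of method (3) with θ = 13/8

We translate so that $\beta=0$ and put $A=F'(0)$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to positive constants independent of the iterate. One step $x\mapsto x_+$ of (3) can be written as

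$$\begin{gathered}d=F'(x)^{-1}F(x),\qquad y=x-\theta d,\qquad b=\theta^{-2}F'(x)^{-1}\big[F(y)-F(x)-F'(x)(y-x)\big],\\ z=x-d-b,\qquad f=F'(y)^{-1}F(z),\qquad x_+=z-f.\end{gathered}\tag{4}$$

For the scalar function $u^2/2$, the step from $u\ne0$ is

$$d=\tfrac12u,\quad y=\eta u,\quad b=\tfrac18u,\quad z=\tfrac38u,\quad f=\sigma u,\quad u_+=\lambda u,\tag{5}$$

where

$$\eta=1-\frac\theta2,\qquad \sigma=\frac9{128\eta},\qquad \lambda=\lambda(\theta)=\frac38-\sigma=\frac{3(13-8\theta)}{64(2-\theta)}.$$

Thus λ vanishes only at $\theta=13/8$, where $\eta=3/16$ and $\sigma=3/8$.

We use the following assumptions.

**(A1)** There is a bounded symmetric bilinear map $B$ such that $\|F'(x)-A-B(x,\cdot)\|\le L\|x\|^2$ near 0.

**(A2)** There are a bounded projection Π on $Y$ with $\ker\Pi=\operatorname{range}A$ and a unit vector $h\in\ker A$ such that $\Pi B(h,\cdot):\ker A\to\Pi Y$ is bijective. Such an $h$ is called a 2-regular direction.

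**(A3)** $F$ is $C^3$ near 0, $\ker A=\mathbb Rh$ with $\|h\|=1$, and $\operatorname{range}A=\ker\psi$ with $\psi\in Y^*$. With $B=F''(0)$,

$$\psi B(h,h)=1,\qquad \|B(x,x)\|\le K\,\psi B(x,x)\ \ (x\in X),\qquad \kappa:=\tfrac16\psi F'''(0)(h,h,h)>0,$$

where $K>0$ is a constant.

Assumption (A3) implies (A1) and (A2), with $\Pi=\psi(\cdot)B(h,h)$. For a $C^3$ system in $\mathbb R^m$ with a one-dimensional kernel, (A3) holds after normalization whenever $\psi B$ is definite and $\kappa\ne0$.

**Lemma 1** *Assume (A1)–(A2) and put $F_0(\xi)=A\xi+\frac12\Pi B(\xi,\xi)$. Let $(\xi,\theta)$ range over a bounded set on which θ stays away from 0, and on which the two inverses in the step for $F_0$ from ξ exist and are uniformly bounded. For small real $r\ne0$, the step for $F$ from $x=r\xi$ is well defined, and the following hold uniformly.*

*(i) Each vector in (4) is $r$ times the corresponding vector for $F_0$, plus $O(r^2)$.*

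*(ii) If $F$ is $C^3$, then (i) holds with error $o(r^2)$ when $F_0$ is replaced by $F_0+rG$, where*
$$G(\xi)=\tfrac12(I-\Pi)B(\xi,\xi)+\tfrac16\Pi F'''(0)(\xi,\xi,\xi).$$

*(iii) $Ax_+=B(y,f)-\frac12B(z,z)+O(|r|^3)$.*

*Proof* Put $F_r(\xi)=r^{-1}(I-\Pi)F(r\xi)+r^{-2}\Pi F(r\xi)$. The step (4) is invariant under invertible linear changes in $X$ and $Y$. Hence the vectors for $F$ are exactly $r$ times those for $F_r$.

On bounded sets $F_r=F_0+O(r)$, and $F_r=F_0+rG+o(r)$ in the $C^3$ case. The same estimates hold for the first derivatives. The comparison maps have uniformly Lipschitz derivatives on bounded sets. Going through the formulas (4) in order and applying the Banach lemma to both inverses gives (i) and (ii). For (iii), expand $F'(y)f=F(z)$ by (A1). □

Under (A3) we write

$$x=uh+v,\qquad \psi B(h,v)=0,\qquad \nu=(\psi B(v,v))^{1/2}\lesssim\|v\|,$$

and we define

$$\Lambda(s)=\frac{s(11+s)(1+s)(3-s)}{8(3+13s)}.$$

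**Lemma 2** *Assume (A3), let $\theta=13/8$, and put $s=\nu^2/u^2$. If $v/u$ is bounded and $u\ne0$ is small, the step is well defined and*

$$x_+=u\Lambda(s)h+O(u^2).\tag{6}$$

*As $u\to0$ and $\|v\|/|u|\to0$,*

$$u_+=u\Lambda(s)+\Big(\frac{125}{128}\kappa+o(1)\Big)u^2,\qquad \|v_+\|\lesssim|u|\nu+|u|^3.\tag{7}$$

*Proof* We have $F_0(uh+v)=Av+\frac12(u^2+\nu^2)B(h,h)$, and $A$ is an isomorphism from the space of the vectors $v$ onto $\ker\psi$. So $F_0'$ has uniformly bounded inverses on bounded sets where the $h$-coordinate stays away from 0.

Take $r=u$ and $\xi=h+\bar v$ with $\bar v=v/u$. The step for $F_0$ from ξ is

$$d=\frac{1-s}2h+\bar v,\quad y=\frac{3+13s}{16}h-\frac58\bar v,\quad z=\frac{(1+s)(3-s)}8h,\quad \xi_+=\Lambda(s)h.\tag{8}$$

Since $s\ge0$, Lemma 1 applies and gives (6).

Let $\varphi(r,\xi)$ be the $h$-coordinate of the new iterate for $F_0+rG$. This function is smooth near $(0,h)$, so

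$$\varphi(r,\xi)=\Lambda(s)+r\big(\partial_r\varphi(0,h)+o(1)\big).$$

For $\xi=h$, all vectors in (4) have $v$-component $O(r)$. Apply ψ to the three linear equations in (4). The $v$-components enter only through terms that are quadratic in them or carry a factor $r$. Up to $O(r^2)$, the $h$-coordinates are therefore those of the scalar step from 1 for $u^2/2+\varepsilon u^3$, where $\varepsilon=r\kappa$. To first order in ε, that step is

$$d=\frac{1-\varepsilon}2,\quad y=\frac{3+13\varepsilon}{16},\quad b=\frac18-\frac{5\varepsilon}{64},\quad z=\frac38+\frac{37\varepsilon}{64},\quad f=\frac38-\frac{51\varepsilon}{128}.$$

Thus $\partial_r\varphi(0,h)=125\kappa/128$, and Lemma 1(ii) gives the first part of (7).

For the second part, consider the seminorm $|x|_B=(\psi B(x,x))^{1/2}$. Polarization and scaling in (A3) give $\|B(x,x')\|\le K|x|_B|x'|_B$. By (8), Lemma 1(i) and $|u|s\lesssim\nu$, the vectors

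$$y-\tfrac3{16}uh,\qquad z-\tfrac38uh,\qquad f-\tfrac38uh$$

have seminorm $O(\nu+u^2)$. In Lemma 1(iii) the leading terms cancel, because $\frac3{16}\cdot\frac38=\frac12(\frac38)^2$. Hence $\|v_+\|\asymp\|Ax_+\|\lesssim|u|\nu+|u|^3$. □

**Theorem 1** *Assume (A3) and let $\theta=13/8$. For sufficiently small $\delta>0$, put*

$$\Omega=\{uh+v:\ 0<u<\delta^3,\ \|v\|<\delta u\}.$$

*For $x_0\in\Omega$, the sequence (3) is well defined, remains in Ω and converges to 0. For $n\ge1$ it satisfies*

$$\|x_{n+1}\|\le C\|x_n\|^{3/2},\qquad \|x_{n+2}\|\le C\|x_n\|^3.\tag{9}$$

*In particular, its R-order is at least $\sqrt3$.*

*Moreover, let ξ be any vector with $u\ne0$ and $\nu^2/u^2\notin\{0,3\}$. If $x_0=r\xi'$, with $\xi'$ near ξ and $r\ne0$ sufficiently small, then $x_2$ is defined and belongs to Ω.*

*Proof* For small $s\ge0$ we have $\Lambda(s)\asymp s$. In Ω both terms of $u_+$ in (7) are nonnegative, so

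$$u_+\asymp u^2+\nu^2/u,\qquad \|v_+\|^2\lesssim u^2(\nu^2+u^4)\lesssim u^3u_+.\tag{10}$$

It follows that

$$0<u_+\lesssim\delta^2u,\qquad \|v_+\|/u_+\lesssim u^{1/2}<\delta^{3/2}.$$

For small δ, the set Ω is therefore invariant and $u_+\le u/2$.

For $n\ge1$, (10) gives $\nu_n^2/u_n\lesssim u_{n-1}^3$ and $u_{n-1}^2\lesssim u_n$. Hence

$$u_{n+1}\lesssim u_n^2+u_{n-1}^3\lesssim u_n^{3/2},\qquad u_{n+2}\lesssim u_{n+1}^2+u_n^3\lesssim u_n^3.$$

Since $\|x\|\asymp u$ in Ω, this proves (9).

For the last assertion, Λ has no zeros in $[0,\infty)$ other than 0 and 3. So (6) gives $|u_1|\asymp|r|$ and $\|v_1\|=O(r^2)$. Then (7) gives $u_2\asymp r^2$, which is positive whatever the sign of $u_1$, and $\|v_2\|=O(|r|^3)$. Thus $x_2\in\Omega$ for small $r$. □

If $X=\mathbb R^m$ with $m\ge2$ and $\psi B$ is definite, the excluded directions form a closed null subset of the sphere. The starting points with R-order at least $\sqrt3$ then have density one at the solution.

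## 3 Local convergence of method (3) with variable parameter

We now assume only (A1)–(A2), so the kernel may have any dimension. Put

$$W_\delta=\{x:\ 0<\|x\|<\delta,\ \|x/\|x\|-h\|<\delta\}.$$

**Lemma 3** *There is $\delta_1>0$ such that the step is well defined for $x\in W_{\delta_1}$ and $\theta\in[1,13/8]$. With $r=\|x\|$ and $a=\|Ax\|$, it satisfies*

$$d=\tfrac12x+O(a+r^2),\qquad x_+=\lambda x+O(\lambda a+a^2/r+r^2),\qquad \|Ax_+\|\lesssim ra+r^3.$$

*Proof* Put $Q=\Pi B$, $\xi=x/r$ and $\alpha=a/r\lesssim\delta_1$. For $\tau\ne0$, the operator $F_0'(\tau h)=A+\tau Q(h,\cdot)$ is bijective by (A2). To see this, first solve for the component in $\operatorname{range}A$, and then correct by an element of $\ker A$. Consequently $F_0'$ has uniformly bounded inverses near the segment $\{\tau h:3/16\le\tau\le1\}$.

Let $p=F_0'(\xi)^{-1}A\xi$ and $w=\xi-p$. Then $Aw=0$, $Q(\xi,p)=0$ and $\|p\|\lesssim\alpha$. In particular, $Q(w,p)=-Q(p,p)=O(\alpha^2)$. For bounded scalars we obtain

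$$\begin{aligned}F_0(\tau w+\gamma p)&=\gamma Ap+\tfrac12\tau^2Q(w,w)+O(\alpha^2),\\ F_0'(\tau w+\gamma p)(\tau'w+\gamma'p)&=\gamma'Ap+\tau\tau'Q(w,w)+O(\alpha^2).\end{aligned}$$

Up to errors $O(\alpha^2)$, the step for $F_0$ thus has the coefficients of the step for $(\tau^2/2,\gamma)$ from $(1,1)$:

$$d=\tfrac12w+p,\quad y=\eta w+(1-\theta)p,\quad z=\tfrac38w,\quad f=\sigma w,\quad \xi_+=\lambda w.$$

Here $y$ is close to $\eta h$, so Lemma 1 applies. Since $w=\xi+O(\alpha)$, part (i) gives the first two assertions. It also shows that the vectors $y,z,f$ for $F$ equal $\eta x,\frac38x,\sigma x$ up to $O(a+r^2)$. The last assertion follows from part (iii) and $\eta\sigma=9/128$. □

**Theorem 2** *Assume (A1)–(A2). Use (3) with $\theta_0=1$ and*

$$\theta_n=\frac{13}8-\min\Big\{\frac12,\ \|d_n\|^{\sqrt3-1}\,\big|\log\|d_n\|\big|\Big\},\qquad n\ge1,\tag{11}$$

*where $d_n=F'(x_n)^{-1}F(x_n)$. There is $\delta>0$ such that, for $x_0\in W_\delta$, the sequence is well defined, converges to 0, and satisfies*

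$$\|x_{n+1}\|\asymp\|x_n\|^{\sqrt3}\log(1/\|x_n\|),\qquad n\ge1.$$

*Its R-order is exactly $\sqrt3$.*

*Proof* Put $q=\sqrt3$ and $\rho=(1+q)/2$, so that $2\rho-1=q$ and $1+\rho=q\rho$. Write $r_n=\|x_n\|$, $a_n=\|Ax_n\|$ and $\ell_n=\log(1/r_n)$. Shrink $\delta_1$ so that $\|d\|\asymp\|x\|$ in $W_{\delta_1}$.

Lemma 3 gives $x_1=\frac{15}{64}x_0+O(\delta r_0)$ and $a_1\lesssim r_0^2$. For small δ, therefore, $\|x_1/r_1-h\|\lesssim\delta$ and $a_1\le r_1^\rho$.

Suppose that $x_n\in W_{\delta_1}$, $r_n\le r_1$ and $a_n\le r_n^\rho$. Since $\lambda(13/8-\varepsilon)=3\varepsilon/(3+8\varepsilon)$, we have $\lambda_n\asymp r_n^{q-1}\ell_n$. By Lemma 3,

$$x_{n+1}=\lambda_nx_n+O(\lambda_nr_n^\rho+r_n^q)=\lambda_n\big(x_n+O(r_n/\ell_n)\big).$$

Thus $r_{n+1}\asymp r_n^q\ell_n$ and $\ell_{n+1}\ge\frac32\ell_n$, and the unit vector $x_n/r_n$ moves by $O(1/\ell_n)$. Also,

$$a_{n+1}\lesssim r_n^{1+\rho}=r_n^{q\rho}\lesssim(r_{n+1}/\ell_n)^\rho,$$

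so $a_{n+1}\le r_{n+1}^\rho$ when δ is small. Summing the movements gives $\|x_{n+1}/r_{n+1}-h\|\lesssim\delta+1/\ell_1$. This is less than $\delta_1$ for small δ, which closes the induction.

Finally, $\ell_{n+1}=q\ell_n\big(1+O(\ell_n^{-1}\log\ell_n)\big)$ and the error terms are summable. Hence $\ell_n/q^n$ has a finite positive limit. □

*Remark* Neither $\theta=13/8$ nor (11) destroys fourth order convergence at a regular solution. Suppose that $A$ is invertible, (A1) holds and $\theta\in[1,13/8]$, and put $r=\|x\|$. Then $d=x+O(r^2)$, and both $F'(x)(x-d)$ and $F'(x)b$ equal $\frac12B(x,x)+O(r^3)$. So $z=O(r^3)$ and $F'(y)x_+=F'(y)z-F(z)=O(r^4)$.

## 4 Lower bound for all choices of the parameter

A parameter chosen with knowledge of $F$ could cancel the leading error in any one coordinate. We construct an operator for which too much cancellation makes the next derivative singular.

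Let $\mathcal A$ be the real Hilbert space of power series $p(\zeta)=\sum_{j\ge0}p_j\zeta^j$, with $p_0\in\mathbb R$ and $p_j\in\mathbb C$ for $j\ge1$, normed by

$$\|p\|^2=\sum_j(1+j)^2|p_j|^2.$$

The Cauchy–Schwarz inequality gives $\sum|p_j|\le2\|p\|$. Together with $1+j+k\le(1+j)+(1+k)$ and Young's inequality, this shows that multiplication is bounded on $\mathcal A$.

Let $S$ be the shift $Se_j=e_{j+1}$ on real $\ell^2$. On $X=Y=\mathcal A\times\ell^2$, write $x=(p,v)$, $t=p_0$ and $w=p_1$, and define

$$F(p,v)=\Big(\tfrac12p^2+g(x)\zeta,\ \ v+tSv+t^3e_0\Big),\qquad g(x)=\tfrac12\|v\|^2+it^3.\tag{12}$$

This is a cubic polynomial operator with $A(p,v)=(0,v)$. It satisfies (A1)–(A2) with $\Pi(p,v)=(p,0)$ and $h=(1,0)$, so Theorem 2 applies to it. Subscripts $t,w,v$ will denote the corresponding coordinates of other vectors.

**Lemma 4** *If $F'(x)$ is invertible, then $t\ne0$. If also $\|x\|<1/2$, then*

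$$|w/t|\le2\log(1/|t|).$$

*Proof* The constant coefficient of $F'(x)\tilde x$ is $t\tilde t$, so surjectivity forces $t\ne0$. Now solve $F'(x)\tilde x=(\zeta,0)$. The constant coefficient gives $\tilde t=0$. The second component then gives $(I+tS)\tilde v=0$, so $\tilde v=0$. Hence $p\tilde p=\zeta$, and $p$ has no zeros in the unit disc.

If $\|x\|<1/2$, then $|p|<1$ in the disc, so $\phi=-\log p$ is holomorphic with positive real part. Carathéodory's inequality for such functions, $|\phi'(0)|\le2\operatorname{Re}\phi(0)$ (see [13]), is the assertion. □

**Lemma 5** *Every well-defined step of (3) for (12) satisfies $t_+=\lambda(\theta)t$ and $x_+\ne0$. There is a closed interval $J$ centred at $13/8$, on which $|\lambda|\le1$, such that for $\theta\in J$ and sufficiently small $|t|$,*

$$\|v_+\|\gtrsim|t|\,\|v\|+|t|^3,\qquad |w_+-\lambda w|\gtrsim\|v\|^2/|t|+t^2.\tag{13}$$

*Proof* The $t$-coordinates follow (5). Lemma 4 applied at $y$ shows that $\eta\ne0$. Put $m=|t|\,\|v\|+|t|^3$. All estimates below are for θ near $13/8$ and small $|t|$.

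*The coordinate $v$.* The first two linear equations in (4) give

$$(I+tS)(d_v-v)=-\tfrac12tSv-\tfrac12t^3e_0,$$

$$(I+tS)b_v+\tfrac t8(Sv+3t^2e_0)=\tfrac t2Sd_v+O(|t|^3).$$

Hence $d_v-v$, $y_v-(1-\theta)v$, $b_v$ and $z_v$ are all $O(m)$. The third equation gives

$$\begin{aligned}(I+\eta tS)v_+&=(\eta-\tfrac38)tSz_v+\sigma t(Sy_v+3\eta^2t^2e_0)-\tfrac{27}{512}t^3e_0\\&=\sigma(1-\theta)tSv+\tfrac{27}{512}(4\eta-1)t^3e_0+O(|t|m).\end{aligned}$$

At $\theta=13/8$ the two coefficients are $-15/64$ and $-27/2048$. Since $S$ is an isometry and $Sv\perp e_0$, we obtain $\|v_+\|\asymp m$. In particular, $f_v=O(m)$.

*The coordinate $w$.* The ζ-coefficient of $F'(x)\tilde x$ is $t\tilde w+w\tilde t+g'(x)\tilde x$. Define

$$\gamma_1=\frac{g(x)-g'(x)d}{t},\qquad \gamma_3=\frac{g(z)-g'(y)f}{t},$$

$$\gamma_2=\frac32\gamma_1+\frac{\theta^{-2}[g(y)-g(x)-g'(x)(y-x)]-g'(x)b}{t}.$$

The three linear equations give, successively,

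$$d_w=\tfrac12w+\gamma_1,\qquad z_w=\tfrac38w-\gamma_2,\qquad f_w=\sigma w+\eta^{-1}\big(\sigma\theta\gamma_1-\tfrac38\gamma_2+\gamma_3\big).$$

Therefore

$$w_+-\lambda w=\Big(\frac3{8\eta}-1\Big)\gamma_2-\frac{\sigma\theta}\eta\gamma_1-\frac{\gamma_3}\eta.\tag{14}$$

The imaginary parts come from the term $t^3$ of $g$. For every well-defined step they are exactly

$$\operatorname{Im}(\gamma_1,\gamma_2,\gamma_3)=\Big(-\frac12,\ -\frac{3+\theta}8,\ \frac{27(1-4\eta)}{512}\Big)t^2.$$

The real parts come from $\frac12\|v\|^2$. The estimates for the $v$-coordinates, together with $(m\|v\|+m^2)/|t|\lesssim\|v\|^2+t^4$, give

$$\operatorname{Re}(\gamma_1,\gamma_2,\gamma_3)=\Big(-\frac12,\ -\frac14,\ 0\Big)\frac{\|v\|^2}t+O(\|v\|^2+t^4).$$

Thus

$$w_+-\lambda w=c_1(\theta)\frac{\|v\|^2}t+ic_2(\theta)t^2+O(\|v\|^2+t^4),$$

where $c_1,c_2$ are real and continuous. At $\theta=13/8$ the right side of (14) is $\gamma_2-\frac{13}4\gamma_1-\frac{16}3\gamma_3$. So $c_1=11/8$ and $c_2=125/128$ there, and (13) follows.

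Finally, $t_+=0$ forces $\theta=13/8$, and then $\operatorname{Im}w_+=\frac{125}{128}t^2\ne0$. Hence $x_+\ne0$. □

**Theorem 3** *Let $F$ be given by (12). Take any $x_0\in X$ and any nonzero real parameters $\theta_n$. The iteration (3) never lands exactly on 0. If it is defined for every $n$ and $x_n\to0$, then there is a constant $C$, depending on the sequence, such that*

$$\|x_n\|\ge\exp\big(-C\,3^{n/2}\big)\qquad\text{for all }n.$$

*Every sequence defined by (2), with any parameters, satisfies $\|x_n\|\ge(39/128)^n|t_0|$, where $t_0\ne0$.*

*Proof* The first assertion is part of Lemma 5. For (2), the scalar calculation gives $t_+=(\frac38-\frac9{128})t=\frac{39}{128}t$, which proves the last assertion.

For a convergent sequence of (3), put

$$U_n=\log(1/|t_n|),\qquad V_n=\log(1/\|v_n\|),$$

allowing $V_n=+\infty$. We consider only large $n$, so that $U_n\ge1$, $V_n\ge0$ and Lemmas 4 and 5 apply.

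Suppose first that $\theta_n\notin J$. The function $|\lambda|$ is bounded away from zero outside $J$, because its only zero is $13/8$ and it tends to $3/8$ at infinity. Hence

$$U_{n+1}\le U_n+O(1).\tag{15}$$

Suppose next that $\theta_n\in J$. Then $U_{n+1}\ge U_n$, and Lemma 4 gives

$$|w_{n+1}-\lambda_nw_n|=|t_{n+1}|\,\Big|\frac{w_{n+1}}{t_{n+1}}-\frac{w_n}{t_n}\Big|\le4|t_{n+1}|\,U_{n+1}.$$

Combining this with (13), we obtain

$$\begin{aligned}U_{n+1}&\le\min\{2U_n,\ 2V_n-U_n\}+\log U_{n+1}+O(1),\\ V_{n+1}&\le\min\{3U_n,\ U_n+V_n\}+O(1).\end{aligned}\tag{16}$$

In both cases $U_{n+1}\le4U_n+O(1)$. Therefore $\log U_{n+1}=O(n)$, and all error terms in (15) and (16) are $O(n)$.

Define

$$P_n=U_n+(1+\sqrt3)V_n,\qquad M_n=\max\big\{2\sqrt3\,U_n,\ \min\{P_n,6U_n\}\big\},$$

so that $2\sqrt3\,U_n\le M_n\le6U_n$. We claim that

$$M_{n+1}\le\sqrt3\,M_n+O(n).\tag{17}$$

If $\theta_n\notin J$, then (15) gives $M_{n+1}\le6U_n+O(1)\le\sqrt3M_n+O(1)$.

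If $\theta_n\in J$, the second entries of the two minima in (16) give

$$P_{n+1}\le(2V_n-U_n)+(1+\sqrt3)(U_n+V_n)+O(n)=\sqrt3P_n+O(n).$$

The first entries give

$$P_{n+1}\le(5+3\sqrt3)U_n+O(n)\le6\sqrt3\,U_n+O(n).$$

The first line of (16) also gives $2U_{n+1}\le4U_n+O(n)$. Adding its two bounds gives

$$2U_{n+1}\le U_n+2V_n+O(n)\le P_n+O(n).$$

Thus both $P_{n+1}$ and $2\sqrt3\,U_{n+1}$ are at most $\sqrt3\min\{P_n,6U_n\}+O(n)$. This proves (17).

Since $\sum n3^{-n/2}<\infty$, (17) implies $M_n=O(3^{n/2})$. As $\|x_n\|\ge|t_n|=e^{-U_n}$, the bound follows, after enlarging $C$ to cover the initial terms. □

For the operator (12), no constant parameter gives superlinear convergence. The value $13/8$ makes $F'(x_1)$ singular, and every other admissible value gives $t_n=\lambda^nt_0$ with $\lambda\ne0$. So the hypotheses of Theorem 1 cannot be weakened to (A1)–(A2).

## 5 Examples

**Example 1** Consider the Bratu problem as a Hammerstein equation on $C[0,1]$:

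$$F(x)=x-\mu\,\mathcal G(e^x),\qquad (\mathcal Gx)(s)=\int_0^1\min(s,t)\,(1-\max(s,t))\,x(t)\,dt.$$

Let $\alpha>0$ solve $\alpha\tanh\alpha=1$, and put $\zeta=\alpha(2t-1)$. The turning point is

$$\mu=\frac{8\alpha^2}{\cosh^2\alpha}\approx3.5138,\qquad \beta(t)=2\log\frac{\cosh\alpha}{\cosh\zeta}.$$

Put $\varrho=\mu e^\beta$. The operator $F'(\beta)=I-\mathcal G(\varrho\,\cdot)$ is Fredholm of index zero. Its kernel is spanned by $h=1-\zeta\tanh\zeta$, which solves $-h''=\varrho h$, is positive in $(0,1)$ and has simple zeros at the endpoints.

Its range is the kernel of $\psi(x)=-c\int\varrho hx$, where $c=(\int\varrho h^3)^{-1}$. Since $\mathcal G$ is symmetric and $\mathcal G(\varrho h)=h$,

$$B(x,x)=-\mathcal G(\varrho x^2),\qquad \psi B(x,x)=c\int\varrho hx^2,\qquad \kappa=\frac c6\int\varrho h^4>0.$$

The kernel of $\mathcal G$ is at most $t(1-t)\lesssim h(t)$, so $\|B(x,x)\|\lesssim\psi B(x,x)$. Thus (A3) holds at β. By Theorem 1, method (3) with $\theta=13/8$ converges to the turning point with R-order at least $\sqrt3$, from all sufficiently close points along an open dense set of directions.

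**Example 2** Let

$$F(u,v)=\big(\tfrac12(u^2+v^2)+u^3,\ v+uv\big).$$

Here (A3) holds with $\nu=|v|$ and $\kappa=1$. Take $\theta=13/8$ and $x\in\Omega$. The second components of (4) give $d_v=v(1+O(u))$, $z_v=O(u|v|)$ and

$$(1+y_u)v_+=z_v(y_u-z_u)+y_vf_u=\big(-\tfrac{15}{64}+o(1)\big)uv\qquad(\delta\to0).$$

So $|v_+|\gtrsim u|v|$, while $u_+\gtrsim v^2/u$ by (10). The quantity $E=u|v|^{1+\sqrt3}$ therefore satisfies $E_+\gtrsim E^{\sqrt3}$. Since $\|x\|^{2+\sqrt3}\ge E$, every start in Ω with $v_0\ne0$ has R-order exactly $\sqrt3$. The order in Theorem 1 is thus sharp already in the plane.

**Example 3** For $F(x)=x^2/2+x^3$ and $\theta\notin\{0,2\}$, Lemma 1 gives $x_+/x\to\lambda(\theta)$ as $x\to0$. Table 1 lists this ratio for the parameters tested in [1] and for $13/8$.

**Table 1** Limiting error ratios at a double root

| θ | 0.9 | 1 | 1.3 | 1.5 | 13/8 | 1.7 |
|---|---|---|---|---|---|---|
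| Method (2) | 0.305 | 0.305 | 0.305 | 0.305 | 0.305 | 0.305 |
| Method (3) | 0.247 | 0.234 | 0.174 | 0.094 | 0 | −0.094 |

## 6 Conclusions

The invertibility assumption of [1] can be replaced by (A1)–(A2) for method (3), provided that the starting point lies in a cone around a 2-regular direction and the parameter may vary. The best R-order that can be guaranteed on this class is exactly $\sqrt3$. The rule (11) attains it, and the operator (12) excludes anything faster for every starting point and every parameter sequence. At folds satisfying (A3), the constant $13/8$ suffices. Method (2) admits no superlinear guarantee on this class.

Theorem 3 concerns only the families (2) and (3), and its example has an infinite-dimensional kernel. We have not determined the best order obtainable with variable parameters in a fixed finite dimension. The behaviour of $\theta=13/8$ at folds with an indefinite quadratic term also remains open.
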